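# The Softmax Policy Landscape on a Parameter Ball: Spurious Local Maxima up to Tower-Sized Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent landscape analysis of policy gradient methods confines the parameters to a Euclidean ball of radius $r$. For tabular softmax policies, the best point of this ball is optimal up to an error exponentially small in $r$. We show that its other local maxima can be far worse, and we determine by how much. Fix a discount factor, $S\ge2$ states and $A\ge3$ actions, and let $L$ be the $(S-2)$-fold iterated logarithm of $r$. As $r\to\infty$, the worst suboptimality of a stationary point, over all MDPs and initial distributions, is $\Theta(1/(L^{1/(A-2)}\log L))$. Non-degenerate local maxima of deterministic MDPs with one initial state attain this order. We also find the exact order for two actions and $S\ge3$. Removing bad local maxima can therefore require a radius that is a tower of exponentials. For example, one explicit MDP with 22 states has, for every $r\le10^{10^6}$, a non-degenerate local maximum earning less than 1% of the optimal value. On a cube, in contrast, a logarithmic radius suffices. After almost any linear change of parameters, no finite ball suffices in the worst case.

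**Keywords:** Reinforcement Learning · Policy Gradient · Optimization Landscape · Lower Bounds.

## 1 Introduction

Policy gradient methods [2,3] maximize a non-concave objective. In tabular problems they nevertheless enjoy global guarantees under suitable exploration conditions [4,5,6]. Liu [1] proposed to study their stochastic versions through the landscape of the objective, following the approach of [7] in statistics. That paper states that the empirical objective and its first two derivatives converge uniformly on a Euclidean ball of radius $r$, and that non-degenerate stationary points are preserved. Its sample size requirement is linear in $r$, so the radius is taken to be polynomial in the problem parameters. Remark 2 of [1] observes that softmax policies need unbounded parameters, and that the loss caused by the constraint diminishes as $r$ grows.

For the global maximum on the ball, this loss is indeed exponentially small. A gradient method, however, is only guaranteed to find a stationary point. For tabular softmax policies, every suboptimal stationary point lies on the boundary sphere, where the correspondence theorem of [1] does not apply. One might hope to complete the analysis by showing that all local maxima on a ball of polynomial radius are nearly optimal.

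We prove that this is impossible even with infinitely many samples, and we identify the radius that is needed.

- For a fixed number of states, number of actions and discount factor, we find the worst suboptimality of a stationary point up to constant factors as $r\to\infty$. Each additional state adds one iterated logarithm (Theorem 1).
- We give a single MDP with simple parameters whose bad local maxima persist through a tower-sized range of radii (Theorem 2). For $\gamma\ge1/2$, a non-asymptotic upper bound shows that the height of this tower is optimal to leading order (Theorem 3).
- We show that the ball is an intermediate case. Cubes need only a logarithmic radius, while almost every ellipsoid admits an MDP with bad local maxima at all large radii (Theorem 4).

Our examples start from a single state, which the setting of [1] permits. Some such restriction is necessary (Remark 1).

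The closest earlier lower bounds concern plateaus and running times. Chain MDPs with one initial state can have exponentially small gradients [10,4]. Softmax gradient ascent can linger near suboptimal vertices [9,17]. Li et al. [8] show that it can need $S^{2^{\Omega(1/(1-\gamma))}}$ iterations even with a uniform initial distribution. These results do not produce local maxima. Suboptimal local maxima or failures of convergence are known for restricted classes, such as low-dimensional features [11,12] and memoryless policies under partial observation [13]. Our policy class is tabular and approximates an optimal policy exponentially well. Bhandari and Russo [6] exclude suboptimal stationary points for classes that are closed under policy improvement. A ball need not have this property, because all states share one norm budget. We know of no earlier determination of the worst stationary point on the ball.

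## 2 Preliminaries

We consider an MDP with $S$ states, $A\ge2$ actions, transition kernel $\mathcal P$, rewards $R(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. The tabular softmax policy is $\pi_\theta(a|s)\propto\exp\theta(s,a)$. We normalize the objective to lie in $[0,1]$:
$$V(\theta)=(1-\gamma)\,\mathbb E_{\pi_\theta}\sum_{t\ge0}\gamma^tR(s_t,a_t).$$
State and action values are normalized in the same way, so the advantage $\mathrm{Adv}(s,a)$ of $\pi_\theta$ lies in $[-1,1]$. The optimal value is $V^*$, and the *gap* of $\theta$ is $V^*-V(\theta)$.

Let $d(s)=\sum_t\gamma^t\,\mathbb P_{\pi_\theta}(s_t=s)$. Fix a deterministic optimal policy $s\mapsto a^*(s)$, and let $\mu$ be its occupancy, defined in the same way. Both $d$ and $\mu$ have total mass $1/(1-\gamma)$, and $\mu(s)>0$ implies $d(s)>0$. The softmax gradient formula [4] and the performance difference lemma [10] read
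$$\frac{\partial V}{\partial\theta(s,a)}=d(s)\pi_\theta(a|s)\mathrm{Adv}(s,a),\qquad V^*-V(\theta)=\sum_s\mu(s)\mathrm{Adv}(s,a^*(s)).\tag{1}$$

**Definition 1.** A point $\theta$ of a convex set $\Theta$ is *stationary on* $\Theta$ if $\langle\nabla V(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in\Theta$. On the ball $B(r)=\{\theta:\|\theta\|_2\le r\}$, this means that
$$\nabla V(\theta)=\lambda\theta,\tag{2}$$
where $\lambda\ge0$, and $\lambda=0$ unless $\|\theta\|_2=r$. Such a point is a *non-degenerate local maximum* if $\lambda>0$ and $h^\top\nabla^2V(\theta)h<\lambda\|h\|_2^2$ for every nonzero $h\perp\theta$.

By the second-order sufficient condition [16, Theorem 12.6], a non-degenerate local maximum is a strict local maximum on $B(r)$.

We write $L_0(r)=r$ and $L_{j+1}(r)=\log L_j(r)$. We also write $T_0=1$, $T_{j+1}=e^{T_j}$ and $\log^*x=\min\{j\ge0:x\le T_j\}$.

## 3 Worst-Case Suboptimality Results

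We begin with the consequences of stationarity that underlie our upper bounds.

**Lemma 1.** *Let $\theta$ be stationary on $B(r)$ with positive gap. Then $\lambda>0$ and every row $\theta(s,\cdot)$ sums to zero. Put*
$$m(s)=-\min_a\theta(s,a),\qquad f(s)=d(s)\min_a\pi_\theta(a|s)/\lambda .$$
*For every state with $d(s)>0$ and every action $a$,*
$$f(s)\ge m(s),\qquad \frac{d(s)}\lambda\le Af(s)e^{Am(s)}\le e^{2Af(s)},\qquad \mathrm{Adv}(s,a)\le\frac{e^{-m(s)}}{f(s)}.\tag{3}$$
*Moreover, with $m_0=r/(2A\sqrt S)$,*
$$1/\lambda\ge(1-\gamma)\max\{r,\;m_0e^{m_0}\}.\tag{4}$$

*Proof.* If $\lambda=0$, then (1) shows that all advantages vanish wherever $d>0$, so the gap is zero. Hence $\lambda>0$ and $\|\theta\|_2=r$. The rows of $\nabla V$ sum to zero, so those of $\theta$ do too.

Applying (2) to a least likely action and using $|\mathrm{Adv}|\le1$ gives $f\ge m$. The largest logit in a row is at most $(A-1)m$, so $\min_a\pi_\theta(a|s)\ge e^{-Am}/A$. This gives the second claim in (3). The third follows from the identity
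$$\mathrm{Adv}(s,a)=\theta(s,a)e^{-\theta(s,a)-m(s)}/f(s).$$

For (4), first note that $\lambda r\le\|\nabla V\|_1\le1/(1-\gamma)$. Next, some row has Euclidean norm at least $r/\sqrt S$. Its $\ell_1$ norm is at most $2Am(s)$, so $m(s)\ge m_0$. For this row, $\lambda m(s)\le\lambda f(s)\le e^{-m(s)}/(1-\gamma)$. □

*Remark 1.* Suppose that $\rho_{\min}=\min_s\rho(s)>0$. Once $\rho_{\min}/\lambda\ge e^2$, (3) gives $Af\ge1$, and hence $d/\lambda\le(Afe^m)^A$. By (1) and (3), the gap is then at most $A(\lambda/\rho_{\min})^{1/A}/(1-\gamma)$. By (4), this is exponentially small in $r$. Thus the lower bounds below cannot hold for a fixed initial distribution of full support.

### 3.1 The Exact Rate for a Fixed Problem Size

Let $G(r)$ be the supremum of the gap over all MDPs with given $S,A,\gamma$, all initial distributions, and all stationary points on $B(r)$. Let $G_{\rm loc}(r)\le G(r)$ be the same supremum restricted to deterministic MDPs, a single initial state, and non-degenerate local maxima.

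**Theorem 1.** *Fix $\gamma\in(0,1)$, and suppose that either $A\ge3$ and $S\ge2$, or $A=2$ and $S\ge3$. Define*
$$\psi(r)=\begin{cases}\dfrac1{L_{S-2}(r)^{1/(A-2)}\,L_{S-1}(r)},&A\ge3,\\[3mm]\dfrac1{L_{S-3}(r)\,L_{S-2}(r)},&A=2.\end{cases}$$
*There are $c,C,r_0>0$, depending only on $S,A,\gamma$, such that for all $r\ge r_0$,*
$$c\,\psi(r)\le G_{\rm loc}(r)\le G(r)\le C\,\psi(r).$$

With three actions, the rate is $1/(r\log r)$ for two states and $1/(\log r\,\log\log r)$ for three states. Two-action MDPs have the rate of three-action MDPs with one state fewer.

Inverting the theorem gives the critical radius $r^*(\varepsilon)=\sup\{r:G(r)>\varepsilon\}$. For $A\ge3$, as $\varepsilon\to0$,
$$r^*(\varepsilon)=\underbrace{\exp\cdots\exp}_{S-2}\Big(\Theta\big((\varepsilon\log(1/\varepsilon))^{-(A-2)}\big)\Big).$$
The same formula holds with $G_{\rm loc}$ in place of $G$. A guarantee of second-order stationarity therefore improves the worst-case gap by at most a constant factor.

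### 3.2 One MDP for All Radii up to a Tower

The hard MDP in Theorem 1 depends on $r$, and its gap tends to zero. The next example is independent of $r$ and can lose almost all of the optimal value.

**Theorem 2.** *Let $\gamma\in(0,1)$, and let $k\ge2$ and $\ell\ge1$ be integers with $\varepsilon:=4k\ell2^{-\ell}\le1$. There is an MDP with two actions, $k+\ell+2$ states, one initial state and $V^*=\gamma^{k+\ell}$ that has the following property. For every $0<r\le T_{k-1}$, the objective has a non-degenerate local maximum $\theta$ on $B(r)$ with*
$$V(\theta)\le\varepsilon V^*.$$
*These maxima lie on a continuous curve that starts at the uniform policy $\theta=0$.*

For example, take $k=5$, $\ell=15$ and $\gamma=0.99$. The MDP has 22 states, $V^*>0.81$, $\varepsilon<0.01$ and $T_4>10^{10^6}$. By Theorem 4(a) below, the global maximum on $B(r)$ earns more than 99% of $V^*$ as soon as $r\ge32$. Yet a local maximum earning less than 1% exists for every $r\le10^{10^6}$.

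*Remark 2.* Uniform convergence passes these maxima on to the empirical objective. Suppose that continuous estimates $\hat V_n$ converge to $V$ uniformly on $B(r)$, in probability. Let $\theta$ be a strict local maximum. For small $\eta>0$, the value $V(\theta)$ exceeds the maximum of $V$ on $\{\theta'\in B(r):\|\theta'-\theta\|_2=\eta\}$. With probability tending to one, the same holds for $\hat V_n$, which then has a local maximum within distance $\eta$ of $\theta$.

### 3.3 An Upper Bound with Explicit Constants

**Theorem 3.** *For all $S$, all $A\ge2$, all $\gamma\in[1/2,1)$ and all $r>0$,*
$$G(r)\le10\,\gamma^{\,\log^*((1-\gamma)r)-\log^*(8SA)}.$$

This matches Theorem 2 to leading order in the exponent. Fix $\gamma\ge1/2$ and $A=2$, and let $S=2\log^*r$. Apply Theorem 2 with $k=\log^*r+1$ and an $\ell=O(\log k)$ for which $\varepsilon\le1/2$, adding unreachable states as needed. Together, the two theorems give
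$$G(r)=\gamma^{(1+o(1))\log^*r}\qquad(r\to\infty).$$

### 3.4 Proof Sketch

Measure occupancy in units of $\lambda$. By (3), a state that receives occupancy $u$ passes at least a constant times $\log u$ to each action. Along an optimal trajectory, occupancy can therefore lose about one logarithm per step, and states with large occupancy have small advantages. This proves Theorem 3. For Theorem 1, we use in addition that the negative terms of the performance difference sum cannot outweigh the positive ones. This fixes the exact number of logarithms and the remaining factors.

For the lower bounds, we use chain MDPs of the familiar combination-lock type [10,4]. Each state discourages moving forward, and the logits shrink by one logarithm per state. An exact formula for the Hessian shows that the resulting stationary points are local maxima. The full proofs are in Appendices A–D.

## 4 Characterizing the Role of the Constraint Set

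We now change the shape of the parameter set. For an invertible $\Phi\in\mathbb R^{SA\times SA}$, let $V_\Phi(\omega)=V(\Phi\omega)$. This log-linear parametrization represents every softmax policy. Its log-probabilities have bounded derivatives of orders one to three, so it satisfies Assumptions 1–3 of [1]. A ball in $\omega$ is an ellipsoid in $\theta$.

**Theorem 4.** *(a) In every MDP, every stationary point of $V$ on the cube $[-r,r]^{SA}$ has gap at most $(A-1)e^{-2r}/(1-\gamma)$. Consequently, the global maximum on $B(r)$ has gap at most $(A-1)e^{-2r/\sqrt{SA}}/(1-\gamma)$.*

*(b) Let $S,A\ge2$ and $0<\varepsilon<\gamma<1$. For Lebesgue-almost every $\Phi$, there is a deterministic MDP with one initial state and $V^*=\gamma$ such that, for all sufficiently large $r$, the function $V_\Phi$ has a local maximum on $B(r)$ of value less than $\varepsilon$.*

Part (b) includes matrices arbitrarily close to the identity. Hence the assumptions of [1], even combined with full expressiveness, do not guarantee any finite critical radius. We do not claim non-degeneracy in (b). Its proof uses the known link between norm constraints and maximum-margin directions [14], whose local form appears in the study of softmax attention [15].

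*Proof.* (a) Consider a state with $d(s)>0$. By (1) and stationarity, actions with positive advantage have logit $r$, and actions with negative advantage have logit $-r$. Since $\sum_a\pi_\theta(a|s)\mathrm{Adv}(s,a)=0$, every advantage is at most $(A-1)e^{-2r}$. Now apply (1). The second claim follows because $B(r)$ contains the cube of half-width $r/\sqrt{SA}$, whose maximizer is stationary on that cube.

(b) Let $\phi(s,a)$ denote the rows of $\Phi$, and define the margin
$$M(\omega)=\min_{a\ne1}\langle\phi(1,1)-\phi(1,a),\omega\rangle .$$
This function is concave and positively homogeneous. For invertible $\Phi$, its maximum $M^*$ on $B(1)$ is positive. The maximizer $\omega^*$ is unique, because the midpoint of two distinct maximizers could be scaled up. It depends only on the rows of state 1. Hence, for almost every $\Phi$, actions 1 and 2 of state 2 have different logits at $\omega^*$. Let $b$ be the action with the smaller logit.

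Choose $\delta\in(0,1)$ so that $M$ and this logit difference are bounded away from zero on
$$\mathcal N=\{\omega\in B(1):\|\omega-\omega^*\|_2\le\delta\}.$$

The MDP starts in state 1. There, action 1 stays with reward $\varepsilon$, and the other actions move to state 2 with reward 0. State 2 is absorbing, with reward 1 for action $b$ and 0 otherwise. All other states are unreachable. Thus $V^*=\gamma$. Writing $p=\pi(1|1)$ and $p'=\pi(b|2)$, the Bellman equation gives
$$\varepsilon-V_\Phi=\frac{(1-p)(\varepsilon-\gamma p')}{1-\gamma p}.$$
For large $r$, we have $p'\le\varepsilon/2$ throughout $r\mathcal N$. Therefore, for $\omega\in\mathcal N$,
$$\frac\varepsilon4e^{-rM(\omega)}\le\varepsilon-V_\Phi(r\omega)\le\frac{A}{1-\gamma}e^{-rM(\omega)}.$$
On the compact set $\{\omega\in\mathcal N:\|\omega-\omega^*\|_2=\delta\}$, the maximum of $M$ is strictly below $M^*$. For large $r$, a maximizer of $\omega\mapsto V_\Phi(r\omega)$ over $\mathcal N$ therefore avoids this set. It gives a local maximum on $B(r)$ of value less than $\varepsilon$. □

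## 5 Conclusion

We determined the order of the worst stationary point of the tabular softmax objective on a large Euclidean ball. Without an exploration assumption, the radius that removes bad local maxima is a tower of exponentials in the worst case, although a logarithmic radius already contains a near-optimal policy. Sharper concentration bounds cannot change this, since the obstruction lies in the population objective. Constraining each logit separately removes it. We have not studied how often a particular algorithm or initialization reaches these maxima.

## A Technical Lemmas

Consider states $1,\dots,N$ and a parameter $\theta$ whose rows sum to zero. Write $\pi=\pi_\theta$ and $P_i=\prod_{j<i}\pi(2|j)$ for $1\le i\le N+1$. For any policy $\pi'$, define $P'_i$ in the same way and set
$$F_\theta(\pi')=\sum_{i=1}^N\sum_a\theta(i,a)\frac{P_i'\,\pi'(a|i)}{P_i\,\pi(a|i)}.$$
For a direction $h$, put
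$$\xi_{ia}=h(i,a)-h(i,1),\qquad\bar\xi_i=\sum_a\pi(a|i)\xi_{ia},\qquad\sigma_i=\sum_a\theta(i,a)\xi_{ia}.$$

**Lemma 2.** *At $\theta'=\theta$, the function $\theta'\mapsto F_\theta(\pi_{\theta'})$ has value $0$, gradient $\theta$, and Hessian form*
$$\mathcal Q(h)=\sum_i\Big(\sum_a\theta(i,a)\xi_{ia}^2-2\sigma_i\bar\xi_i\Big)+2\sum_{j<i}\sigma_i(\xi_{j2}-\bar\xi_j).\tag{5}$$

*Proof.* At $\theta'=\theta+th$, the $i$th summand of $F_\theta$ is
$$\frac{P_i'}{P_i}\cdot\frac{\sum_a\theta(i,a)e^{t(\xi_{ia}-\bar\xi_i)}}{\sum_a\pi(a|i)e^{t(\xi_{ia}-\bar\xi_i)}}.$$
The first factor is $1+t\sum_{j<i}(\xi_{j2}-\bar\xi_j)+O(t^2)$. In the second factor, the denominator is $1+O(t^2)$. Because the row sums to zero, the numerator is
$$t\sigma_i+\frac{t^2}2\Big(\sum_a\theta(i,a)\xi_{ia}^2-2\sigma_i\bar\xi_i\Big)+O(t^3).$$
Multiply these expansions and use $\sum_i\sigma_i=\langle\theta,h\rangle$. □

Call $\theta$ *stable* if $\mathcal Q(h)<\|h\|_2^2$ for all $h\ne0$. If $\xi=0$, then $\mathcal Q(h)=0$, so only directions with $\xi\ne0$ need to be checked.

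For two actions we use the function $\chi(x)=x(1+e^{-2x})$. Its derivative $1+(1-2x)e^{-2x}$ is at least $1-e^{-2}$ everywhere, and at most $1$ for $x\ge1/2$. In particular, $\chi$ is an increasing homeomorphism of $\mathbb R$.

**Lemma 3.** *Let $A=2$ and $\theta(i,\cdot)=(x_i,-x_i)$. Put $p_i=\pi(2|i)$, $\chi_i=\chi(x_i)$, $\chi_{N+1}=0$, $\xi_i=\xi_{i2}$ and $\eta_i=\sum_{j\le i}(1-p_j)\xi_j$. Then*
$$F_\theta(\pi')=\chi_1+\sum_{i=1}^N(\chi_{i+1}-\chi_i)\frac{P'_{i+1}}{P_{i+1}},\tag{6}$$
$$\mathcal Q(h)-\|h\|_2^2\le\sum_{i=1}^N(\chi_{i+1}-\chi_i)\eta_i^2-\sum_{i=1}^N\Big(\frac12-x_ip_i\Big)\xi_i^2.\tag{7}$$
*Moreover, $x_ip_i<1/5$ for every $i$.*

*Proof.* We have $p_i=1/(1+e^{2x_i})$ and $\chi_i=x_i/(1-p_i)$. The $i$th summand of $F_\theta$ therefore equals $\chi_i(P'_i/P_i-P'_{i+1}/P_{i+1})$, which gives (6).

The second derivative of $P'_{i+1}/P_{i+1}$ in direction $h$ is $\eta_i^2-\sum_{j\le i}p_j(1-p_j)\xi_j^2$. Substituting in (6) and telescoping gives
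$$\mathcal Q(h)=\sum_i(\chi_{i+1}-\chi_i)\eta_i^2+\sum_ix_ip_i\xi_i^2.$$
Finally, $\|h\|_2^2\ge\frac12\sum_i\xi_i^2$ and $x/(1+e^{2x})\le1/(2e)<1/5$. □

**Lemma 4.** *Let $N=S$, let $\theta\neq0$ be stable, and put $D_\theta=\max_{i,a}|\theta(i,a)|/(P_i\pi(a|i))$. There is a deterministic MDP with $S$ states and one initial state in which $\theta$ is a non-degenerate local maximum on $B(\|\theta\|_2)$. For every policy $\pi'$, its gap is at least*
$$(1-\gamma)\gamma^{S-1}F_\theta(\pi')/(2D_\theta).$$

*Proof.* Start in state 1. Action 2 moves from state $i<S$ to state $i+1$. Every other state-action pair returns to state 1. With $\kappa=\gamma^{S-1}/(2D_\theta)$, define
$$R(i,a)=\frac12+\frac{\kappa\,\theta(i,a)}{\gamma^{i-1}P_i\,\pi(a|i)}\in[0,1].$$
Let $\tau\ge1$ be the first return time to state 1. Under $\pi'$, the expected discounted sum of $R-\frac12$ before time $\tau$ is $\kappa F_\theta(\pi')$. By renewal, the value of $\pi'$ is
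$$\frac12+\frac{(1-\gamma)\kappa}{1-\mathbb E_{\pi'}\gamma^\tau}\,F_\theta(\pi').$$
By Lemma 2, $V(\theta)=1/2$, and the bound on the gap follows.

Let $\lambda>0$ be the coefficient of $F_\theta$ in this display at $\pi'=\pi$. The product rule and Lemma 2 give $\nabla V(\theta)=\lambda\theta$. For $h\perp\theta$, both $F_\theta$ and its derivative in direction $h$ vanish at $\theta$. Hence $h^\top\nabla^2V(\theta)h=\lambda\mathcal Q(h)$, and stability finishes the proof. □

## B Proof of Theorem 1

Put $q=S-1$ if $A\ge3$, and $q=S-2$ if $A=2$. Write $L_j=L_j(r)$, $L=L_{q-1}$ and $\alpha=1/\max\{A-2,1\}$. Then $q\ge1$ and
$$\psi(r)=1/(L^\alpha\log L).$$
Throughout this appendix, the positive constants $c,C$ and the threshold for "large $r$" depend only on $S,A,\gamma$. The constants may change from line to line.

### B.1 Lower Bound

Let $x_1$ be large, and set $x_{i+1}=\log x_i$ for $i<q$. For $i\le q$, define
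$$\theta(i,\cdot)=x_i\,(A-1,-1,\dots,-1),\qquad b_i=x_i/P_{i+1}.$$
For $i<q$, we have $\pi(2|i+1)\le e^{-Ax_{i+1}}=x_i^{-A}$, so $b_{i+1}\ge3b_i$. Consequently,
$$\sum_{i\le q}b_i\le\tfrac32b_q,\qquad\max_{i\le q,\,a}\frac{|\theta(i,a)|}{P_i\pi(a|i)}\le Ab_q.\tag{8}$$

The remaining rows, defined below, depend continuously on $x_1$ and have entries of size $O(\log x_q)$. Thus $\|\theta\|_2$ is continuous in $x_1$ and is of order $x_1$. For every large $r$, we can choose $x_1$ so that $\|\theta\|_2=r$, and then $x_q$ is of order $L$. By Lemma 4, it suffices to prove stability and to find a policy $\pi'$ with
$$F_\theta(\pi')/D_\theta\ge c/(x_q^\alpha\log x_q).\tag{9}$$

**Three or more actions.** Define $m$ by $e^{(A-2)m}=20x_q$, and let
$$\theta(S,\cdot)=\big((A-2)m-\tfrac14,\ \tfrac14,\ -m,\dots,-m\big).$$
Put $b_S=1/(4P_{S+1})$. Since $1/\pi(2|S)\ge20e^{-1/2}x_q\ge12x_q$, we have $b_S\ge3b_q$. The policy $\pi'$ that always takes action 2 satisfies
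$$F_\theta(\pi')=b_S-\sum_{i\le q}b_i\ge b_S/2.$$
Every entry of the last row is $O(m)$, and every action there has probability at least $e^{-m-1/4}\pi(2|S)$. Together with (8), this gives $D_\theta\le Cme^mb_S$, and (9) follows.

For stability, write $\xi_i=(\xi_{ia})_a$. Put $u_i=\sqrt{x_i}\,\|\xi_i\|_2$ for $i\le q$, and $u_S=\|\xi_S\|_2$. We estimate the terms of (5) as $x_1\to\infty$, uniformly in $h$.

- For $i\le q$, we have $\sum_a\theta(i,a)\xi_{ia}^2=-u_i^2$.
- Since $\|h\|_2^2\ge\xi_{S2}^2/2$, we have $\sum_a\theta(S,a)\xi_{Sa}^2-\|h\|_2^2\le-u_S^2/4$.
- For $i\le q$, we have $|\sigma_i\bar\xi_i|\le Cx_ie^{-x_i}\|\xi_i\|_2^2$. Also $|\sigma_S\bar\xi_S|\le Cme^{-m}u_S^2$.
- If $j<i$, the entries of row $i$ are $O(\log x_j)$. The corresponding cross term is therefore at most $C(\log x_j)x_j^{-1/2}u_iu_j$.

Hence $\mathcal Q(h)-\|h\|_2^2\le-(\frac14-o(1))\sum_iu_i^2$, and $\theta$ is stable for large $x_1$.

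**Two actions.** Use rows $(x_i,-x_i)$ for $i=S-1$ and $i=S$, where
$$e^{2x_{S-1}}=24x_q,\qquad x_S=x_{S-1}+\tfrac18.$$
Then $b_q=x_qp_{S-1}/P_S\le1/(24P_S)$. Let $\pi'$ take action 2 in states $1,\dots,S-1$ and action 1 in state $S$. By (8),
$$F_\theta(\pi')=\frac{x_S}{P_S(1-p_S)}-\frac{x_{S-1}}{P_S}-\sum_{i\le q}b_i\ge\frac1{16P_S}.$$
Also $D_\theta\le Cx_Se^{2x_S}/P_S$, which proves (9).

For large $x_1$, the only positive difference $\chi_{i+1}-\chi_i$ is $\chi_S-\chi_{S-1}\le1/8$. Its contribution to (7) is at most
$$\tfrac18\eta_{S-1}^2\le\tfrac14\eta_{S-2}^2+\tfrac14\xi_{S-1}^2.$$
The first term is absorbed because $\chi_{S-2}-\chi_{S-1}\ge1/4$. The second is absorbed with room to spare because $\frac12-x_{S-1}p_{S-1}>\frac3{10}$. Thus $\theta$ is stable. □

### B.2 Upper Bound

Let $\theta$ be stationary on $B(r)$ with gap $\Gamma$. Since $L^{-2}\le\psi(r)$ for large $r$, we may assume that $\Gamma\ge L^{-2}$.

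**Step 1: local inequalities.** For a state with $\mu(s)>0$, define
$$t=\theta(s,a^*(s)),\quad v=\frac{d(s)}{\lambda\mu(s)},\quad w=v\,\pi_\theta(a^*(s)|s),\quad y=\mu(s)\mathrm{Adv}(s,a^*(s)).$$
By (1) and (2), we have $y=t/w$ and $\sum_sy(s)=\Gamma$. With $m=m(s)$, we claim that
$$me^m\le\frac{e^{-t}w}{1-\gamma},\qquad\frac vw\le1+Ae^{(A-2)m-2t}.\tag{10}$$
The first inequality follows from $\mu w=e^{t+m}f\ge e^{t+m}m$. The second holds because the row sums to zero, so every logit other than that of $a^*(s)$ is at most $(A-2)m-t$.

**Step 2: ordering the states.** Write $P^*(s,s')=\mathcal P(s'|s,a^*(s))$. Sum the identity
$$\mu(s)=\rho(s)+\gamma\sum_{s'}\mu(s')P^*(s',s)$$
over a nonempty subset $U$ of the support of $\mu$. The terms with $s'\in U$ contribute at most $\gamma\mu(U)$. Hence some $s\in U$ satisfies
$$\rho(s)+\gamma\sum_{s'\notin U}\mu(s')P^*(s',s)\ge(1-\gamma)\mu(s).$$
Start with the whole support and remove such states one at a time. This orders the support as $s_1,\dots,s_I$, where $I\le S$. Subscripts below refer to this order.

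Put $w_0=1/\lambda$ and $W_i=\min_{0\le j\le i}w_j$. Keeping only the actions $a^*$ in the flow equation for $d$ gives
$$\mu(s_i)v_i\ge\rho(s_i)w_0+\gamma\sum_{j=1}^I\mu(s_j)P^*(s_j,s_i)w_j.\tag{11}$$
By the choice of the order,
$$v_i\ge(1-\gamma)W_{i-1}.\tag{12}$$

**Step 3: one logarithm per state.** Suppose that $L^{-3}\le\epsilon\le2/(1-\gamma)$ and that $|y_i|\le S\epsilon$ for all $i\le\min\{q,I\}$. We claim that, for large $r$,
$$\epsilon v_i\ge e^{cL}\quad(1\le i\le\min\{q,I\}),\qquad\epsilon W_i\ge cL\quad(0\le i\le\min\{q,I\}).\tag{13}$$

At each of these states, $|t|=|y|w\le S\epsilon w$. By (10),
$$e^m\le e+me^m\le C\epsilon^{-1}e^{(S+1)\epsilon w}.$$
The second part of (10) then gives $\epsilon v\le C\epsilon^{2-A}e^{C\epsilon w}$. Since $\epsilon\ge L^{-3}$,
$$\epsilon w_i\ge c\log(\epsilon v_i)-C\log L.\tag{14}$$

By (4), (12) and $L\le r$, both $\epsilon W_0$ and $\epsilon v_1$ are at least $e^{cL_0}$. Suppose that $i\le\min\{q,I\}$ and that $\epsilon W_{i-1}$ and $\epsilon v_i$ are at least $e^{cL_{i-1}}$. Since $L_{i-1}\ge L$, (14) gives $\epsilon W_i\ge cL_{i-1}=ce^{L_i}$. By (12), the hypothesis then holds at $i+1$ whenever that state exists. Induction proves (13).

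From now on, let $\epsilon=\max_iy_i$, attained at $s_j$. Then $L^{-3}\le\Gamma/S\le\epsilon\le1/(1-\gamma)$. Since $\sum_iy_i>0$, we also have $|y_i|\le S\epsilon$ for all $i$. Thus (13) applies, and (12) gives
$$\epsilon v_i\ge cL\qquad(1\le i\le\min\{q+1,I\}).\tag{15}$$
At the maximizing state, $t_j=\epsilon w_j>0$.

**Step 4: three or more actions.** Here $q+1=S$, so (15) covers $s_j$. At this state, (10) and $t\le(A-1)m$ give
$$cL\le\epsilon v\le t+Ate^{-2t}e^{(A-2)m}\le Ce^{(A-2)m}.$$
Hence $me^m\ge cL^{1/(A-2)}\log L$. The first part of (10) gives $me^m\le te^{-t}/((1-\gamma)\epsilon)\le C/\epsilon$. Therefore $\Gamma\le S\epsilon\le C\psi(r)$.

**Step 5: two actions.** Now $v=w(1+e^{-2t})$. At a state with $t>0$ we have $m=t$, so (10) gives
$$y\le\frac{e^{-2t}}{1-\gamma},\qquad y^2\le\frac{2t}{v}\cdot\frac{e^{-2t}}{1-\gamma}\le\frac Cv.\tag{16}$$
In particular, $t_j\le C\log L$ and $\epsilon v_j\le2t_j\le C\log L$. By (15), this forces $j=I=S$.

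By (13) and (16), the positive terms among $y_1,\dots,y_{S-2}$ sum to at most $Ce^{-cL}\le\Gamma/2$. Put $Y=y_{S-1}+y_S$. It follows that
$$\Gamma\le2Y,\qquad|y_i|\le Y\quad(i\le S-2).$$
We may therefore apply Step 3 again, with $Y$ in place of $\epsilon$. Together with (12), it gives
$$Yv_{S-1}\ge cL.\tag{17}$$

Next, divide (11) at $i=S$ by $\mu(s_S)$. The coefficients on the right sum to one, and that of $w_S$ is $\nu=\gamma P^*(s_S,s_S)\le\gamma$. Thus
$$w_S(1+e^{-2t_S})\ge(1-\nu)W_{S-1}+\nu w_S.$$
Since $\epsilon w_S=t_S$, we obtain $\epsilon W_{S-1}\le t_S+C\le C\log L$. On the other hand, $\epsilon W_{S-2}\ge cL$ by (13). Hence $W_{S-1}=w_{S-1}$, and
$$z:=\epsilon w_{S-1}\le t_S+C.$$
By (15), $\epsilon v_{S-1}>2z$ for large $r$, so $t_{S-1}<0$.

Put $\zeta=Yw_{S-1}=z+t_{S-1}>0$. Then (17) gives
$$cL\le\zeta\,(1+e^{-2t_{S-1}})\le2\zeta e^{-2\zeta}e^{2z}.$$
This implies $z\ge c\log L$. Combined with (16), it also implies
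$$\epsilon\le Ce^{-2t_S}\le Ce^{-2z}\le C\zeta e^{-2\zeta}/L.$$
Finally,
$$\Gamma\le2Y=\frac{2\epsilon\zeta}z\le\frac{C\zeta^2e^{-2\zeta}}{L\log L}\le\frac C{L\log L}.\qquad\square$$

## C Proof of Theorem 2

**The MDP.** Let $N=k+\ell$ and $\Delta=4\ell2^{-\ell}$, so that $k\Delta=\varepsilon\le1$. The states are $1,\dots,N$ and two absorbing states, *win* and *lose*. The initial state is 1. The reward is 1 at *win* and 0 elsewhere.

At state $i$, action 1 leads to *win* with probability $\gamma^{N-i}\Delta\max\{k+1-i,0\}$, and to *lose* otherwise. Action 2 leads to state $i+1$ if $i<N$, and to *win* if $i=N$.

Summation by parts shows that a policy $\pi'$ has value
$$\gamma^N\Big(k\Delta-\Delta\sum_{j=2}^{k+1}P_j'+P'_{N+1}\Big).\tag{18}$$
Every exit through action 1 is worth at most $\gamma^Nk\Delta$, while always taking action 2 is worth $\gamma^N$. Hence $V^*=\gamma^N$.

**A curve of stationary points.** The objective does not depend on the rows of the absorbing states, and we set those rows to zero. The other rows are $(x_i,-x_i)$, with the notation of Lemma 3.

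For $\delta\in[0,1/(2\ell)]$, set $x_i=-\delta$ for $i>k$. For these rows,
$$p_i=p:=\frac1{1+e^{-2\delta}},\qquad\chi_i=-\beta,\quad\text{where }\ \beta:=\frac\delta{1-p}\ge2\delta.$$
Since $p\le e^\delta/2$, we have $p^\ell\le e^{1/2}2^{-\ell}\le\Delta/(2\ell)$.

Define the remaining rows backwards by
$$\chi_{j-1}=\chi_j+U_j,\qquad U_j=\frac{\Delta\beta}{p_jp_{j+1}\cdots p_N}\qquad(j=k+1,k,\dots,2).\tag{19}$$
Because $\chi$ is a homeomorphism, this defines a continuous curve $\theta(\delta)$ with $\theta(0)=0$. Moreover,
$$U_2\ge\dots\ge U_{k+1}\ge2\ell\beta.$$

Let $\delta>0$. By (6) and (19), the value (18) differs by a constant from $\lambda F_\theta(\pi')$, where $\lambda=\gamma^NP_{N+1}/\beta>0$. By Lemma 2, $\nabla V(\theta)=\lambda\theta$, and the Hessian form of $V$ is $\lambda\mathcal Q$.

**Non-degeneracy.** In the first sum of (7), the terms with $i<k$ are nonpositive, and those with $k<i<N$ vanish. The term with $i=k$ is $-U_{k+1}\eta_k^2\le-2\beta\eta_k^2$. By Cauchy–Schwarz, the term with $i=N$ satisfies
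$$\beta\eta_N^2\le2\beta\eta_k^2+2\beta(1-p)^2\ell\sum_{i>k}\xi_i^2.$$
Here $2\beta(1-p)^2\ell=2\delta\ell(1-p)<1/2$. Also $x_ip_i<0$ for $i>k$, and $x_ip_i<1/5$ for $i\le k$. The right side of (7) is therefore negative whenever $\xi\ne0$. Components of $h$ at the absorbing states only increase $\|h\|_2^2$. Thus $\theta(\delta)$ is a non-degenerate local maximum on the ball of radius $\|\theta(\delta)\|_2$.

**Value.** We have $P_{N+1}=p^\ell P_{k+1}\le\Delta P_{k+1}$. By (18), $V(\theta(\delta))\le\gamma^Nk\Delta=\varepsilon V^*$.

**Range of radii.** At $\delta=1/(2\ell)$, we have $\beta\ge1/\ell$. Hence $U_j\ge2$ for all $j$, and $\chi_k\ge(2\ell-1)\beta\ge1$. For $j\le k$, the number $x_j$ is positive, so $2x_j\ge\chi_j$. For $2\le j\le k$, it follows that
$$\chi_{j-1}\ge U_j=U_{j+1}(1+e^{2x_j})\ge2e^{\chi_j}.$$
By induction, $\chi_j\ge T_{k-j}$. Therefore
$$\|\theta\|_2\ge x_1\ge\chi_1/2\ge e^{\chi_2}\ge T_{k-1}.$$
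By continuity, the curve meets every sphere of radius $0<r\le T_{k-1}$. □

## D Proof of Theorem 3

Let $\theta$ be stationary with positive gap, and put $g(s)=Af(s)$. At states with $d(s)>0$, Lemma 1 gives
$$g(s)\ge\tfrac12\log(d(s)/\lambda),\qquad\mathrm{Adv}(s,a)\le A/g(s).$$
The flow equation for $d$ and (4) give, for all $s,a,s'$,
$$d(s')/\lambda\ge\gamma\,\mathcal P(s'|s,a)\,g(s)/A,\qquad d(s')/\lambda\ge\rho(s')(1-\gamma)r.$$

Let $j_0=\log^*(8SA)$ and $k=\log^*((1-\gamma)r)-j_0-2$. If $k<0$, the claimed bound exceeds 1, so assume that $k\ge0$. Put $\beta_j=T_{j+j_0}/4$. Then
$$\beta_0\ge2SA,\qquad\beta_{j+1}=\tfrac14e^{4\beta_j}\ge\beta_j^2e^{2\beta_j}\ge4\beta_j,\qquad(1-\gamma)r\ge\beta_{k+1}.$$

Suppose that $g(s)\ge\beta_{j+1}$ and $\mathcal P(s'|s,a)\ge1/(S\beta_j)$. Since $\gamma\ge1/2$,
$$\frac{d(s')}\lambda\ge\frac{\beta_{j+1}}{2SA\beta_j}\ge e^{2\beta_j},$$
and hence $g(s')\ge\beta_j$. In the same way, $\rho(s')\ge1/(S\beta_k)$ implies $g(s')\ge\beta_k$.

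Run the optimal policy from $\rho$. Let $\tau$ be the first time $t\in\{0,\dots,k\}$ at which $g(s_t)<\beta_{k-t}$, and let $\tau=k+1$ if there is no such time. A union bound over the state at time $t$ gives $\mathbb P(\tau=t)\le1/\beta_{k-t}$ for $t\le k$.

Let $E(s)\in[0,1]$ be the difference between the optimal value and the value of $\pi_\theta$ at state $s$. The Bellman equations give
$$E(s)=\mathrm{Adv}(s,a^*(s))+\gamma\sum_{s'}\mathcal P(s'|s,a^*(s))E(s').$$
Iterating this identity up to the bounded stopping time $\tau$ yields
$$V^*-V(\theta)=\mathbb E\Big[\sum_{t<\tau}\gamma^t\mathrm{Adv}(s_t,a^*(s_t))+\gamma^\tau E(s_\tau)\Big]\le\sum_{t=0}^k\gamma^t\frac{A+1}{\beta_{k-t}}+\gamma^{k+1}.$$
Since $\beta_j\ge4^j\cdot2SA$ and $\gamma\ge1/2$, the right side is at most
$$\gamma^k\Big(\frac{A+1}{2SA}\sum_{j\ge0}2^{-j}+1\Big)\le\frac52\gamma^k\le10\,\gamma^{k+2}.$$
This is the claimed bound. □
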